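\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Random Replacement on Arbitrary Request Sequences:\\
a Subsequence Formula for One Cache\\ and Decoupling for Layered Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Random replacement policy is well understood for a single cache with independent, identically distributed requests. This paper analyzes it on an arbitrary sequence of $n$ requests for unit-size objects, assuming only that the sequence does not react to the random choices of the caches.

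For a cache of size $C\ge2$ with $N$ misses, we show that $\E[(C/(C-1))^N]$ is a weighted count of the distinct subsequences of the request sequence. This count defines a function $F$, computable in one pass, such that
\[
F(C+1)\le \E N\le F(C)
\]
for every sequence. The miss curve is thus determined to within one cache slot, and the miss ratio to within $e/(C-1)$. We derive tail bounds, and we extend the large-cache asymptotics for Zipf popularities with exponent $\alpha>1$ to finite-state Markov-modulated requests.

We then consider networks of Random caches with in-path caching, arranged in $d$ levels which requests visit in increasing order. If every cache has size at least $C$, then on every sequence all but an expected fraction $13\,C^{-1/2^d}$ of the requests are served at the same node as in a coupled, explicit model whose objects evolve independently. The bound does not depend on the sequence, on its length, or on the number of caches.
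\end{abstract}

\noindent\textbf{Keywords:} Random replacement, cache networks, correlated requests, subsequences, negative dependence.

\section{Introduction}

The Random (RND) policy evicts a uniformly chosen object at each miss and does nothing at a hit. This makes it attractive wherever a cache must run at very high speed, from processors to the routers of information-centric networks.

Gallo, Kauffmann, Muscariello, Simonian and Tanguy \cite{Gallo} asked how much performance this simplicity costs. Under the Independent Reference Model (IRM) with Zipf popularities $q_r=A/r^\alpha$, $\alpha>1$, they showed that the miss ratio of one large cache satisfies
\begin{equation}\label{eq:gallo}
M(C)\sim A\rho_\alpha C^{1-\alpha},\qquad
\rho_\alpha=\Big(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\Big)^{\alpha}.
\end{equation}
They treated lines and trees under a further assumption, called (H), that the misses of each cache again form an IRM process. They closed by asking for an analysis of requests correlated in time and in space.

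The obstacle is the lack of a starting formula. For Least Recently Used (LRU), stack distances describe the misses on every request sequence \cite{Mattson}, and any traffic model can be studied through them. For RND, the usual starting point is a product form \cite{Gelenbe} which needs IRM input. It is therefore unavailable for correlated traffic, and already for the second cache of a tandem.

We give a formula for RND that needs no traffic model. The request sequence is arbitrary but fixed in advance, and objects have unit size. Call a word \emph{reduced} if no two adjacent letters are equal, and set, for real $c>1$,
\begin{equation}\label{eq:ZF}
Z(c)=\sum_{w}(c-1)^{-|w|},\qquad F(c)=\frac{\log Z(c)}{\log\beta_c},\qquad \beta_c=\frac{c}{c-1}.
\end{equation}
The sum runs over the distinct reduced words $w$, the empty one included, that occur as (not necessarily contiguous) subsequences of the request sequence. Let $N$ be the number of misses of an initially cold RND cache of size $C\ge2$. Proposition~\ref{prop:id} and Theorem~\ref{thm:main} state that
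\[
\E\,\beta_C^{\,N}=Z(C),\qquad F(C+1)\le\E N\le F(C).
\]
Among the consequences are exponential tail bounds, and a large-cache asymptotic for stationary traffic whose working set concentrates around a power law (Proposition~\ref{prop:zipf}).

The second main result, Theorem~\ref{thm:net}, concerns networks whose routes climb through $d$ levels. It replaces assumption (H) by an approximation whose error vanishes as the caches grow with $d$ fixed, uniformly over all sequences of objects and routes.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:single} treats one cache and Section~\ref{sec:net} treats networks. Section~\ref{sec:concl} concludes, and three proofs are placed in the Appendix.

\section{Related Work}\label{sec:related}

Under the IRM, the stationary law of a RND cache is due to Gelenbe \cite{Gelenbe}. Besides \cite{Gallo}, there is a characteristic-time approximation \cite{FRR}, and there are fluid and mean-field limits \cite{THM,GVH}; see \cite{Hass} for a survey. The approximation is extended heuristically to renewal traffic in \cite{MGL}. For LRU, it is justified under independent stationary request streams in \cite{JNT}, and Zipf asymptotics are known to be insensitive to semi-Markov modulation \cite{JR}.

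For a given request sequence, the closest earlier works are the StatCache model of Berg and Hagersten \cite{BH}, which predicts the RND miss ratio from reuse times, and the one-pass approximation of hit probabilities by Zhou \cite{Zhou}. Our recursion (\ref{eq:fluid}) is of the same kind as Zhou's. Both models are supported by experiments, and we know of no error bound for them that holds on all sequences. In real-time analysis, Altmeyer, Cucu-Grosjean and Davis \cite{ACD} compute the exact law of the misses at exponential cost and give cheaper one-sided bounds. Competitive analysis \cite{RS} compares RND with the offline optimum, to within a factor $C$ at equal cache sizes. The sensitivity of RND to changes in the sequence is studied in \cite{ReiSal}.

Networks of caches driven by independent timers are analyzed in \cite{FNNT,BGSC} for renewal and Markovian arrivals. The model of Section~\ref{sec:net} is a time-varying version of such a network. Our contribution there is the proof that it approximates caches of fixed capacity on every sequence.

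Several tools are borrowed. Lemma~\ref{lem:rec} adapts the classical recursion for distinct subsequences (see \cite{ERW}). Compensating each removal by a factor $1-1/C$ is familiar from particle splitting methods \cite{GHM}. Proving negative dependence by showing that a dynamics preserves stable polynomials is the method of Borcea, Br\"and\'en and Liggett \cite{BBL}. The credits of Section~\ref{sec:miss} are those of GreedyDual \cite{Young}, here drawn at random. To our knowledge, the subsequence identity, the one-slot bounds and the network theorem are new.

\section{Single cache model}\label{sec:single}

\subsection{Basic results}

A \emph{trace} is a finite sequence $r_1,\dots,r_n$ of objects. A random trace that is independent of the cache's choices is covered by conditioning on it. The cache has $C\ge2$ slots, which initially hold placeholders that are never requested (see Remark~\ref{rem:warm} for other initial states). At a miss, the requested object overwrites a uniformly chosen slot.

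Let $S(t)$ be the cache content after request $t$, and let $X_i(t)=\one\{i\in S(t)\}$. Write
\[
\xi_t=1-X_{r_t}(t-1),\qquad m_t=\E\xi_t,\qquad N_t=\xi_1+\dots+\xi_t,\qquad N=N_n,\qquad \beta=\beta_C .
\]
Let $Z_t(c)$ and $F_t(c)$ be the quantities (\ref{eq:ZF}) for the prefix $r_1,\dots,r_t$. We often omit the argument $c$. There are at most $\binom tk$ subsequences of length $k$, so $1\le Z_t\le\beta_c^t$ and $0\le F_t\le t$. Let $\ell_i(t)$ be the time of the last request for $i$ in the prefix, with the convention $Z_{\ell_i(t)}=0$ if there is none.

\begin{lemma}\label{lem:rec}
We have $Z_0=1$ and, with $r=r_t$,
\begin{equation}\label{eq:rec}
Z_t=Z_{t-1}+\frac{Z_{t-1}-Z_{\ell_r(t-1)}}{c-1}.
\end{equation}
In particular, $F(c)$ is computed in one pass with $O(n)$ arithmetic operations.
\end{lemma}

\begin{proof}
The reduced words that first appear at time $t$ have the form $wr$, where $w$ is a reduced subsequence of $r_1\cdots r_{t-1}$. If $r$ has not been requested before, every such $w$ gives a new reduced word. Otherwise let $s=\ell_r(t-1)$. If $w$ is a subsequence of $r_1\cdots r_s$, then either $w$ ends in $r$, or $wr$ has already appeared by time $s$. If it is not, then $w$ does not end in $r$ and $wr$ is new, because every subsequence of $r_1\cdots r_{t-1}$ ending in $r$ lies within $r_1\cdots r_s$. Summing the weights gives (\ref{eq:rec}).
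\end{proof}

Define the \emph{profile of size $c$} by $h_i(t)=Z_{\ell_i(t)}/Z_t$ for each object $i$ of the trace, with one extra coordinate $h_*(t)=c/Z_t$. Put $f_t=f_t(c)=1-h_{r_t}(t-1)\in[0,1]$. Then (\ref{eq:rec}) reads
\begin{equation}\label{eq:fluid}
\frac{Z_t}{Z_{t-1}}=1+\frac{f_t}{c-1},\qquad h_{r_t}(t)=1,\qquad
h_i(t)=h_i(t-1)\Big(1-\frac{f_t}{c-1+f_t}\Big)\quad(i\ne r_t).
\end{equation}
If the coordinates sum to $c$ at time $t-1$, those other than $r_t$ sum to $c-1+f_t$ and are scaled to $c-1$. Hence, for all $t$,
\begin{equation}\label{eq:mass}
\|h(t)\|_1=c .
\end{equation}

\begin{prop}\label{prop:id}
For every trace and every $t$, $\E\,\beta^{N_t}=Z_t(C)$.
\end{prop}

\begin{proof}
Let $i\neq r_t$. A hit at time $t$ leaves $\beta^{N}X_i$ unchanged. A miss multiplies it, in conditional expectation, by $\beta(1-1/C)=1$. Therefore $\E[\beta^{N_t}X_i(t)]$ equals $\E\beta^{N_{\ell_i(t)}}$, or $0$ if $i$ has not yet been requested. Moreover,
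\[
\beta^{N_t}=\beta^{N_{t-1}}+\frac{\beta^{N_{t-1}}\big(1-X_{r_t}(t-1)\big)}{C-1}.
\]
Taking expectations shows that $\E\beta^{N_t}$ satisfies (\ref{eq:rec}) with $c=C$.
\end{proof}

By Jensen's inequality, this bounds $\E N$ from above. A lower bound requires control of the correlations between objects, and we shall later need that control when misses are reweighted. Given positive numbers $z_1,\dots,z_n$, let
\[
W_t=\prod_{u\le t}z_u^{\xi_u},\qquad \langle Y\rangle_t=\frac{\E[W_tY]}{\E W_t},\qquad
p_i(t)=\langle X_i(t)\rangle_t,\qquad \tilde m_t=1-p_{r_t}(t-1).
\]

\begin{lemma}[see proof in Appendix~\ref{app:neg}]\label{lem:neg}
For all positive weights, all $t$ and all $i\ne j$,
$\langle X_i(t)X_j(t)\rangle_t\le p_i(t)p_j(t)$.
\end{lemma}

Take $i\ne r=r_t$. Conditioning on the past gives
\begin{equation}\label{eq:step}
\frac{\E W_t}{\E W_{t-1}}=1+(z_t-1)\tilde m_t,\qquad
p_i(t)=\frac{p_i(t-1)+(z_t/\beta-1)\,\langle X_i(t-1)\,\xi_t\rangle_{t-1}}{1+(z_t-1)\tilde m_t}.
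\end{equation}
By Lemma~\ref{lem:neg}, $\langle X_i(t-1)\xi_t\rangle_{t-1}\ge p_i(t-1)\tilde m_t$. Thus, if $z_t\le\beta$,
\begin{equation}\label{eq:eta}
p_i(t)\le p_i(t-1)\,\eta(z_t,\tilde m_t),\qquad\text{where }\ \eta(z,m)=1-\frac1C\cdot\frac{zm}{zm+1-m},
\end{equation}
and the reverse inequality holds if $z_t\ge\beta$. The function $\eta$ is positive and nonincreasing in each argument.

\begin{lemma}\label{lem:comp}
Let $c>1$ and $z=C/(c-1)$, and let $h$ be the profile of size $c$. For every object $i$ of the trace and every $t$:
\begin{itemize}
\item[(i)] if $c\ge C$ and all weights lie in $[z,\beta]$, then $p_i(t)\le h_i(t)$;
\item[(ii)] if $c\le C$ and all weights equal $z$, then $p_i(t)\ge h_i(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Both sides equal $0$ at time $0$, and $1$ when $i=r_t$. For the other cases, note that
\[
\eta(z,f)=1-\frac{f}{c-1+(C-c+1)f}.
\]
This is at most the factor $1-f/(c-1+f)$ of (\ref{eq:fluid}) when $c\ge C$, and at least that factor when $c\le C$. In case (i), the induction hypothesis gives $\tilde m_t\ge f_t$, so $\eta(z_t,\tilde m_t)\le\eta(z,f_t)$, and (\ref{eq:eta}) completes the step. In case (ii), $z\ge\beta$ and all inequalities are reversed.
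\end{proof}

We now come to the main result.

\begin{theorem}\label{thm:main}
For every trace of length $n$ and every $C\ge2$,
\begin{equation}\label{eq:main}
F(C+1)\le\E N\le F(C).
\end{equation}
The lower bound holds request by request: $m_t\ge F_t(C+1)-F_{t-1}(C+1)$. With $c'=1+(C-1)/e$, the gap satisfies
\begin{equation}\label{eq:gap}
F(C)-F(C+1)\le\frac{e}{C-1}\,F(c')\le\frac{e\,n}{C-1}.
\end{equation}
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:id} and Jensen's inequality.

For the lower bound, take all weights equal to $1$ and let $h$ have size $C+1$. Define
\[
\psi(u)=\frac{-\log\big(1-u/(C+1)\big)}{\log(1+1/C)},\qquad
\phi(f)=1-\psi(1-f)=\frac{\log(1+f/C)}{\log(1+1/C)} .
\]
By (\ref{eq:fluid}), $\phi(f_t)=F_t(C+1)-F_{t-1}(C+1)$. It therefore suffices to prove that $p_i(t)\le\psi(h_i(t))$ for all $t$ and all objects $i$ of the trace. We use two properties of $\psi$.

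First, $\psi$ has nonnegative Taylor coefficients and $\psi(1)=1$, so $\psi(u)=\E u^J$ for a positive integer random variable $J$. For $u,v\in[0,1]$, both $u^J$ and $v^J$ are nonincreasing in $J$, whence $\psi(uv)\ge\psi(u)\psi(v)$. Second, for $f\in[0,1]$,
\[
\log\Big(1+\frac{f}{C(C+f)}\Big)\le\frac{f}{C(C+f)}\le\frac1C\log\Big(1+\frac fC\Big),
\]
which says that $\psi\big(C/(C+f)\big)\ge1-\phi(f)/C$.

The claim holds with equality at time $0$ and for $i=r_t$. If it holds at time $t-1$, then $m_t\ge\phi(f_t)$. For $i\ne r_t$, inequality (\ref{eq:eta}) and the two properties now give
\[
p_i(t)\le\psi(h_i(t-1))\Big(1-\frac{\phi(f_t)}{C}\Big)
\le\psi\Big(h_i(t-1)\frac{C}{C+f_t}\Big)=\psi(h_i(t)).
\]

It remains to bound the gap. The function $L(y)=\log\sum_we^{y|w|}$ is convex and nonnegative. Put $y_0=-\log(C-1)$. The slope of any chord of $L$ to the left of $y_0$ is at most $L(y_0+1)-L(y_0)\le L(y_0+1)=\log Z(c')$. So, for $c>C$,
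\begin{equation}\label{eq:chord}
\log Z(C)-\log Z(c)\le\log\Big(\frac{c-1}{C-1}\Big)\log Z(c'),\qquad
\log Z(c')\le\frac{e\,F(c')}{C-1}\le\frac{e\,n}{C-1}.
\end{equation}
Take $c=C+1$ and use $F(C+1)\ge\log Z(C+1)/\log\beta$ to obtain (\ref{eq:gap}).
\end{proof}

The errors at the individual requests all have the same sign. Hence (\ref{eq:gap}) also bounds the sum, over all objects, of the errors in the per-object miss counts. The first inequality in (\ref{eq:gap}) gives a \emph{relative} error $O(1/C)$ whenever $F(c')=O(F(C))$.

As an example, take $C=2$ and the trace $aba$. Then $N$ is $2$ or $3$ with equal probability, and $\E2^N=6$. The six reduced subsequences are the empty word, $a$, $b$, $ab$, $ba$ and $aba$. To two decimals, (\ref{eq:main}) reads $2.38\le2.50\le2.58$.

\begin{remark}\label{rem:warm}
Suppose that the cache starts from any fixed set $S(0)$ of $C$ objects. In (\ref{eq:ZF}), keep only the words that do not begin with an element of $S(0)$, and read $Z_{\ell_i(t)}$ as $1$ for $i\in S(0)$ not yet requested. Lemmas~\ref{lem:rec}, \ref{lem:neg} and \ref{lem:comp}, Proposition~\ref{prop:id} and Theorem~\ref{thm:main} then hold with the same proofs, none of which uses (\ref{eq:mass}). This covers a cache that fills its empty slots first, from the time it becomes full.
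\end{remark}

\subsection{First applications}

Write $N_\sigma(C)$ when the trace $\sigma$ and the cache size need to be specified.

\begin{corol}\label{cor:order}
Let $C\ge2$. If $\tau$ is a subsequence of $\sigma$, or of $\sigma$ read backwards, then $\E N_\tau(C+1)\le\E N_\sigma(C)$. Moreover, $\E N_\sigma(C)-\E N_\sigma(C+1)\le2en/(C-1)$ for every $\sigma$ of length $n$.
\end{corol}

\begin{proof}
By (\ref{eq:ZF}), $F$ is invariant under reversal and cannot increase when requests are deleted. Thus $\E N_\tau(C+1)\le F_\tau(C+1)\le F_\sigma(C+1)\le\E N_\sigma(C)$. The difference in the second claim is at most $F_\sigma(C)-F_\sigma(C+2)$, and (\ref{eq:gap}) applies twice.
\end{proof}

The order $n/C$ in (\ref{eq:gap}) cannot be improved. On a long loop over $C+1$ objects, the distance between successive misses is eventually uniform on $\{1,\dots,C\}$, so $\E N/n\to2/(C+1)$. On the other hand, $Z(C+1)\le1+n(C+1)/C$, so $F(C+1)/n\to0$.

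The function $F$ also controls the distribution of $N$.

\begin{prop}\label{prop:tail}
For every trace, every $C\ge2$ and every $y\ge0$, $\PP(N\ge F(C)+y)\le e^{-y/C}$. Furthermore, for real $k$,
\begin{align*}
\PP\Big(N\ge\tfrac{C}{C-k}\,F(C-k+1)+y\Big)&\le e^{-ky/C}&&(1\le k<C),\\
\PP\Big(N\le\tfrac{C}{C+k+1}\,F(C+k+1)-y\Big)&\le e^{-ky/C}&&(k>0).
\end{align*}
\end{prop}

\begin{proof}
The first bound is Markov's inequality applied to Proposition~\ref{prop:id}. Next let $j\le0$ or $1\le j<C$, put $c=C-j+1$, and take all weights equal to $z=C/(C-j)$. Lemma~\ref{lem:comp} gives $j\tilde m_t\le jf_t$ in both cases. By (\ref{eq:step}) and Bernoulli's inequality,
\[
\E z^N=\prod_t\Big(1+\frac{j\tilde m_t}{c-1}\Big)\le\prod_t\Big(1+\frac{f_t}{c-1}\Big)^{j}=Z(c)^j .
\]
Apply Markov's inequality with $j=k$ and with $j=-k$, using $\log z\ge j/C$ and $1/c\le\log\beta_c\le1/(c-1)$.
\end{proof}

\subsection{Large cache approximation}

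Let the requests now form a stationary process $(R(t))_{t\in\mathbb Z}$, independent of the cache's choices. Let $M(C)$ be any limit point of $\E N_n/n$ as $n\to\infty$. The working-set size $D(k)$ is the number of distinct objects among $R(-k+1),\dots,R(0)$.

\begin{prop}[see proof in Appendix~\ref{app:zipf}]\label{prop:zipf}
(i) Suppose that there are $B>0$ and $\alpha>1$ such that, for all $\varepsilon,p>0$,
\begin{equation}\label{eq:W}
\PP\big(|D(k)-Bk^{1/\alpha}|>\varepsilon k^{1/\alpha}\big)=O(k^{-p}),\qquad k\to\infty .
\end{equation}
Then $M(C)\sim\big(B\,\Gamma(1+1/\alpha)\big)^\alpha\,C^{1-\alpha}$ as $C\to\infty$.

(ii) Let $(J_t)$ be a stationary irreducible Markov chain with finitely many states. Suppose that, given this chain, the requests are independent and $R(t)$ has law $q^{(J_t)}$. If $q_r=\PP(R(0)=r)\sim A/r^\alpha$ with $\alpha>1$, then (\ref{eq:gallo}) holds.
\end{prop}

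Part (ii) is the RND counterpart of the insensitivity theorem for LRU in \cite{JR}. Part (i) needs no Markov structure: under (\ref{eq:W}), correlations enter only through $B$ and $\alpha$.

\subsection{Comparing RND to LRU}

On a loop over $C$ objects, LRU and First-In-First-Out (FIFO) caches of size $C$ have long-run miss ratio $0$. Removing one slot, or adding one object to the loop, raises it to $1$. Corollary~\ref{cor:order} excludes the first kind of jump for a large RND cache. We now exclude the second.

From here on we use the profile of size $C+2$. Lemma~\ref{lem:comp}(i) gives $m_t\ge f_t(C+2)$. Also, $\sum_tm_t\le F(C)\le C\log Z(C)$, while $\sum_tf_t(C+2)\ge C\log Z(C+2)$ by (\ref{eq:fluid}). So (\ref{eq:chord}) yields
\begin{equation}\label{eq:twelve}
0\le\sum_t\big(m_t-f_t(C+2)\big)\le C\log\Big(\frac{C+1}{C-1}\Big)\frac{e\,n}{C-1}\le\frac{12\,n}{C},
\end{equation}
where we used $C\log\frac{C+1}{C-1}\le2\log3$ and $4e\log3<12$.

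\begin{lemma}[see proof in Appendix~\ref{app:hell}]\label{lem:hell}
Fix a trace and sets $I,J\subset\{1,\dots,n\}$. Let $h(t)$ and $g(t)$ be vectors indexed by the objects and $*$. At time $0$, both equal $C+2$ at $*$ and $0$ elsewhere. At step $t$, each vector is multiplied by its own factor in $[1-1/C,1]$; then $h_{r_t}$ is set to $1$ if $t\in I$, and $g_{r_t}$ is set to $1$ if $t\in J$. If $\|h(t)\|_1=C+2$ for all $t$, then
\[
\frac14\sum_{t\in I\cap J}\big(h_{r_t}(t-1)-g_{r_t}(t-1)\big)^2
\le|I\triangle J|+\frac1C\sum_{t=0}^{n-1}\Big(\big|\,\|g(t)\|_1-C-2\,\big|+3\Big).
\]
\end{lemma}

\begin{corol}\label{cor:robust}
Let $\sigma$ and $\tau$ be the restrictions of a trace of length $n$ to sets $I$ and $J$ with $|I\triangle J|\le\delta n$. Then, for $C\ge2$,
\[
|\E N_\sigma(C)-\E N_\tau(C)|\le4n\sqrt{\delta+3/C}.
\]
\end{corol}

\begin{proof}
Put $y=\delta+3/C$. Apply Lemma~\ref{lem:hell} to the two profiles, each held constant at the steps outside its own trace. By (\ref{eq:mass}), (\ref{eq:twelve}) and Cauchy--Schwarz, the difference is at most $n(12/C+\delta+2\sqrt y)\le n(4y+2\sqrt y)$. It is also at most $n$, and $\min(1,4y+2\sqrt y)\le4\sqrt y$.
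\end{proof}

Reineke and Salinger \cite{ReiSal} showed that the worst-case cost of changing one request is $C+1$ misses, for both RND and LRU. Corollary~\ref{cor:robust} separates the two policies: for a large RND cache, changing a small fraction of the requests always has a small effect on the miss ratio.

\section{In-network cache model}\label{sec:net}

\subsection{The miss process}\label{sec:miss}

Assumption (H) of \cite{Gallo} treats the sequence of missed objects as i.i.d. The next result gives a form of independence that does hold: \emph{given the trace}, the miss indicators are close to independent.

\begin{prop}\label{prop:indep}
Fix a trace of length $n$ and $C\ge2$, and let $h$ be the profile of size $C+2$. The RND cache can be coupled with independent uniform variables $U_1,\dots,U_n$ on $(0,1)$ so that
\[
\sum_{t=1}^n\PP\big(\xi_t\ne\one\{U_t>h_{r_t}(t-1)\}\big)\le\frac{5n}{\sqrt C}.
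\]
\end{prop}

\begin{proof}
Let $T_1,\dots,T_n$ be independent unit exponential variables, and put $U_t=e^{-T_t}$. Each stored object carries a credit, and the placeholders start with fresh unit exponential credits. At a miss at time $u$, subtract the smallest credit $\Delta_u$ from all credits and evict the object left with none. At a hit, put $\Delta_u=0$. In both cases, then give $r_u$ the credit $T_t$, where $t$ is the time of its next request, or a fresh unit exponential if there is none.

By induction and lack of memory, given $(S(u'),\Delta_{u'})_{u'\le u}$, the $C$ credits after step $u$ are independent unit exponentials. Hence $S$ is a RND cache. Given its whole path, the $\Delta_u$ at the misses are independent exponentials of rate $C$.

At a first request for an object, both indicators in the statement equal $1$. Otherwise let $s=\ell_{r_t}(t-1)$, and set
\[
X=1-\xi_t,\qquad H=h_{r_t}(t-1),\qquad Y=\one\{U_t\le H\},\qquad
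\Lambda=\sum_{s<u<t}\Delta_u,\qquad\rho=He^{\Lambda}.
\]
We first compute two moments. An exponential $\Delta$ of rate $C$ has $\E e^{\Delta}=\beta$. As in Proposition~\ref{prop:id}, it follows that $\E[Xe^\Lambda]=\E[X\beta^{N_{t-1}-N_s}]=1$.

Next, $\E e^{-\Delta}=C/(C+1)$. Take weights $z_u=C/(C+1)$ for $s<u<t$ and $z_u=1$ otherwise. Then $\E[Xe^{-\Lambda}]=p_{r_t}(t-1)\,\E W_{t-1}$. Lemma~\ref{lem:comp}(i) with $c=C+2$ gives $p_{r_t}(t-1)\le H$ and $\tilde m_u\ge f_u$. Hence
\[
\E W_{t-1}=\prod_{s<u<t}\Big(1-\frac{\tilde m_u}{C+1}\Big)\le\prod_{s<u<t}\Big(1+\frac{f_u}{C+1}\Big)^{-1}=H .
\]
We have shown that $\E[X\rho]=H$ and $\E[X/\rho]\le H$.

On $\{X=1\}$, the remaining credit $T_t-\Lambda$ is a unit exponential given $(S(u),\Delta_u)_{u<t}$. So $\PP(X=1,Y=0)=\E[X(1-\rho)_+]$. Since $\E Y-\E X=\E[X(\rho-1)]$, we get
\[
\PP(X\ne Y)=2\,\PP(X=1,Y=0)+\E Y-\E X=\E\big[X|1-\rho|\big].
\]
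By Cauchy--Schwarz,
\[
\PP(X\ne Y)^2\le\E[X\rho]\;\E\big[X(\rho-2+1/\rho)\big]\le2(H-\E X)=2(m_t-f_t).
\]
Summing over $t$ and using (\ref{eq:twelve}) bounds the total by $\sqrt{2n\cdot12n/C}\le5n/\sqrt C$.
\end{proof}

\subsection{Layered topologies}

Consider RND caches $v$ of sizes $C_v$, initially cold, which make independent random choices. Each cache has a \emph{level} in $\{1,\dots,d\}$. A request now consists of an object $r_t$ and a \emph{route}, which is a sequence of caches of strictly increasing levels. The request is served by the first cache on its route that holds the object, or by the repository if there is none. The object is stored at every cache where the request missed; this is the in-path caching scheme of \cite{Gallo}. Lines, trees and layered meshes are included. The sequence of objects and routes is arbitrary but fixed.

The associated \emph{timer network} has the same requests and the same service rule. It has no capacity constraints and starts empty. Let $\bar m_v(t)$ be the probability, in the timer network, that request $t$ reaches $v$ and misses there. After request $t$ has been served, each cache $v$ does the following:
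\begin{itemize}
\item it drops each stored object independently with probability $\bar m_v(t)/C_v$;
\item it then stores $r_t$, if the request reached $v$.
\end{itemize}
This definition is a recursion in $t$ and involves no fixed point. The numbers $\bar m_v(t)$ are deterministic, so different objects evolve independently. Between two requests for an object, its copies are only thinned, independently, by known cumulative factors. For a fixed network, all the $\bar m_v(t)$ are therefore computed with $O(n)$ arithmetic operations, by keeping for each object the law of the set of caches that hold it.

\begin{theorem}\label{thm:net}
Suppose that the network has $d$ levels and that $C_v\ge C\ge2$ for all $v$. For every sequence of $n$ requests, the outcomes in the RND network and in the timer network can be coupled so that the expected number of requests served at different nodes is at most
\[
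13\,n\,C^{-1/2^{d}} .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: one timer cache.} Fix $v$ and keep only the $n_v$ steps whose route contains $v$, since nothing happens at $v$ at the other steps. Let $J_v$ be the random set of requests that reach $v$ in the timer network. It is determined by the lower levels. Define $g(t)$ as in Lemma~\ref{lem:hell}, with size $C_v$, set $J_v$ and factors $1-\bar m_v(t)/C_v$. Given the lower levels, the outcomes at $v$ depend on disjoint sets of coin tosses. They are thus independent, and $t\in J_v$ is a hit with probability $g_{r_t}(t-1)$.

Write $V(t)=\|g(t)\|_1$, $\iota=\PP(t\in J_v)$ and $\bar m=\bar m_v(t)$. Then
\[
V(t)=\Big(1-\frac{\bar m}{C_v}\Big)\big(V(t-1)-\one_{t\in J_v}\,g_{r_t}(t-1)\big)+\one_{t\in J_v},
\]
and $\E[\one_{t\in J_v}g_{r_t}(t-1)]=\iota-\bar m\in[0,1]$. Therefore
\[
\E V(t)-C_v=\Big(1-\frac{\bar m}{C_v}\Big)\big(\E V(t-1)-C_v\big)+\frac{\bar m}{C_v}(\iota-\bar m),
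\]
so $\E V(t)\in[C_v,C_v+2]$ for all $t$. The object coordinates of $g(t)$ are independent and lie in $[0,1]$, and $g_*(t)$ is deterministic. Hence $\mathrm{Var}\,V(t)\le C_v+2$, and
\begin{equation}\label{eq:V}
\frac{\E|V(t)-C_v-2|+3}{C_v}\le\frac{\sqrt{C_v+2}+5}{C_v}\le\frac5{\sqrt C}.
\end{equation}
At level $1$, the set $J_v$ is deterministic, and the left side of (\ref{eq:V}) is at most $5/C$.

\emph{Step 2: the coupling.} In both networks, the outcomes at a level do not depend on the higher levels. We can thus construct them level by level. Condition on all the levels below $v$ in both networks. This fixes $J_v$, and also the set $I_v$ of requests that reach $v$ in the RND network.

Apply Proposition~\ref{prop:indep} to the trace restricted to $I_v$. Let $h$ be its profile of size $C_v+2$, held constant at the steps outside $I_v$. Add fresh uniform variables $U_t$ for $t\notin I_v$. Declare $t\in J_v$ a hit in the timer network when $U_t\le g_{r_t}(t-1)$. Do this independently for the caches of the level. By Step 1, each network then has its correct law.

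A request \emph{disagrees} at $v$ if it lies in $I_v\cap J_v$ and hits in exactly one of the two networks. The conditional expected number of such requests is at most
\begin{equation}\label{eq:dis}
\frac{5n_v}{\sqrt C}+\sum_{t\in I_v\cap J_v}\big|h_{r_t}(t-1)-g_{r_t}(t-1)\big| .
\end{equation}

\emph{Step 3: induction on the level.} Let $\delta_kn$ be the expected number of requests that disagree at some cache of level at most $k$, with $\delta_0=0$. A route contains at most one cache of level $k$. A request with no earlier disagreement reaches that cache in both networks or in neither. Summing over the caches of level $k$, we thus have
\[
\sum_vn_v\le n,\qquad\sum_v\E|I_v\triangle J_v|\le\delta_{k-1}n .
\]
Sum (\ref{eq:dis}) over these caches, and apply Cauchy--Schwarz, Lemma~\ref{lem:hell} and (\ref{eq:V}). This gives
\[
\delta_k\le y+2\sqrt y,\qquad y=\delta_{k-1}+5C^{-1/2}.
\]
Since $\delta_k\le1$, it follows that $\delta_k\le3\sqrt y$. At level $1$, the better form of (\ref{eq:V}) gives $\delta_1\le5C^{-1/2}+2\sqrt{5/C}\le13\,C^{-1/2}$. If $k\ge2$ and $\delta_{k-1}\le13\,C^{-1/2^{k-1}}$, then $\delta_k\le3\sqrt{18}\,C^{-1/2^k}\le13\,C^{-1/2^k}$. A request that never disagrees is served at the same node in both networks, which completes the proof.
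\end{proof}

Theorem~\ref{thm:net} bounds at once the error in the repository load, in the load of each link, and in the hit count of any class of users or objects. For fixed $d$, these errors vanish relative to $n$ as $C\to\infty$, uniformly over all request sequences.

\section{Conclusion}\label{sec:concl}

On any fixed trace, the expected number of misses of a RND cache is determined to within one slot by a count of subsequences, which can be computed in one pass. In layered networks of large caches and bounded depth, the objects decouple on every trace. Requests correlated in time and in space can thus be analyzed without the IRM and without assumption (H).

The results have limits. The network bound is additive and is informative only for very large caches, and we do not know whether its exponent must decay with $d$. The proofs do not cover routes that admit no common ordering into levels, objects of unequal sizes, or requests that react to hits and misses. Finally, the loop example shows that the single-cache equivalence of RND and FIFO under the IRM does not extend to general traces, so the results do not transfer to FIFO.

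\appendix

\section{Proof of Lemma \ref{lem:neg}}\label{app:neg}

Take one variable $y_i$ for each object of the trace and for each placeholder, and let
\[
\Phi_t(y)=\E\Big[W_t\prod_{i\in S(t)}y_i\Big].
\]
This polynomial is nonzero, homogeneous of degree $C$ and affine in each variable, and its coefficients are nonnegative. With $r=r_t$,
\[
\Phi_t=y_r\cdot(\mathcal D\Phi_{t-1})\big|_{y_r=0},\qquad
\mathcal D=\partial_r+\frac{z_t}{C}\sum_{i\ne r}\partial_i .
\]
Indeed, this operation fixes a monomial that contains $y_r$. In any other monomial, it replaces a uniformly chosen variable by $y_r$ and multiplies the result by $z_t$.

A polynomial is \emph{stable} if it has no zero with all coordinates in the open upper half-plane. By Hurwitz's theorem, giving a real value to a variable of a stable polynomial yields a stable polynomial or the zero polynomial.

The monomial $\Phi_0$ is stable. Suppose that $\Phi_{t-1}$ is stable. Fix $y$ with all coordinates in the upper half-plane, and let $v$ be the vector of coefficients of $\mathcal D$, which are all positive. The polynomial $s\mapsto\Phi_{t-1}(y+sv)$ has degree $C$, since its leading coefficient is $\Phi_{t-1}(v)>0$. By stability, its roots $s_1,\dots,s_C$ have negative imaginary parts. Hence
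\[
\frac{\mathcal D\Phi_{t-1}(y)}{\Phi_{t-1}(y)}=-\sum_{k=1}^C\frac1{s_k}
\]
has negative imaginary part, and $\mathcal D\Phi_{t-1}$ is stable. As $\Phi_t\neq0$, setting $y_r=0$ and multiplying by $y_r$ shows that $\Phi_t$ is stable.

Now set all variables other than $y_i$ and $y_j$ to $1$, and divide by $\E W_t$. We obtain a stable polynomial $a_{00}+a_{10}y_i+a_{01}y_j+a_{11}y_iy_j$, whose coefficients form the reweighted law of $(X_i(t),X_j(t))$. The covariance of this pair is $\gamma=a_{00}a_{11}-a_{10}a_{01}$. If $\gamma>0$, then for $\operatorname{Im}y_i>0$ the polynomial vanishes at
\[
y_j=-\frac{a_{00}+a_{10}y_i}{a_{01}+a_{11}y_i},\qquad\text{where }\ \operatorname{Im}y_j=\frac{\gamma\operatorname{Im}y_i}{|a_{01}+a_{11}y_i|^2}>0 .
\]
This contradicts stability, so $\gamma\le0$. \qed

\section{Proof of Proposition \ref{prop:zipf}}\label{app:zipf}

\emph{(i)} Fix a trace, $c>1$ and $\theta=e^{-\mu}$ with $\mu>0$. Let $V_t=\sum_i\theta^{\,t-\ell_i(t)}$, the sum running over the objects requested by time $t$. Define
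\[
G_t=\#\{1\le u\le t:V_u\ge c\},\qquad K_t=\#\{1\le u\le t:V_u+c\theta^u>c\}.
\]
We claim that
\begin{equation}\label{eq:ws}
\theta^{-G_t}\le Z_t(c)\le\theta^{-t}\beta_c^{K_t}.
\end{equation}
We argue by induction, using $Z_{t-1}\le Z_t\le\beta_cZ_{t-1}$ and the following form of (\ref{eq:mass}):
\[
(c-1)Z_t=c+\sum_{i\ne r_t}Z_{\ell_i(t)} .
\]
The upper bound is immediate if $K_t=K_{t-1}+1$. Otherwise,
\[
(c-1)Z_t\le\theta^{-t}\beta_c^{K_t}(c\theta^t+V_t-1)\le(c-1)\theta^{-t}\beta_c^{K_t}.
\]
The lower bound is immediate if $G_t=G_{t-1}$. Otherwise $V_t\ge c$, and $G_s\ge G_t-(t-s)$ gives $(c-1)Z_t\ge\theta^{-G_t}(V_t-1)\ge(c-1)\theta^{-G_t}$. This proves (\ref{eq:ws}).

For stationary requests, $V_t$ has the law of $(1-\theta)\sum_{k\ge1}\theta^{k-1}D(\min(k,t))$. As $t\to\infty$, this quantity increases to
\[
V=(1-\theta)\sum_{k\ge1}\theta^{k-1}D(k).
\]
Theorem~\ref{thm:main} and (\ref{eq:ws}) give $\E N_n\le nC\mu+\E K_n$ with $c=C$, and $\E N_n\ge C\mu\,\E G_n$ with $c=C+1$. Hence, for every $\mu>0$,
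\begin{equation}\label{eq:sandwich}
C\mu\,\PP(V>C+1)\le M(C)\le C\mu+\PP(V\ge C).
\end{equation}

Let $\mu\to0$. The terms with $k<\mu^{-1/2}$ contribute at most $1$ to $V$. By (\ref{eq:W}) and a union bound, $|D(k)-Bk^{1/\alpha}|\le\varepsilon k^{1/\alpha}$ for all $k\ge\mu^{-1/2}$, outside an event of probability $O(\mu^p)$ for every $p$. Also,
\[
(1-\theta)\sum_{k\ge1}\theta^{k-1}k^{1/\alpha}\sim\Gamma(1+1/\alpha)\,\mu^{-1/\alpha}.
\]
With $b=B\,\Gamma(1+1/\alpha)$, we conclude that $\PP(|\mu^{1/\alpha}V-b|>\varepsilon)=O(\mu^p)$ for all $\varepsilon,p>0$. In (\ref{eq:sandwich}), take $\mu=(1-\delta)(b/C)^\alpha$ on the left and $\mu=(1+\delta)(b/C)^\alpha$ on the right. Letting $C\to\infty$ and then $\delta\to0$ proves (i).

\emph{(ii)} Let $\pi$ be the stationary law of the chain, and fix $\varepsilon\in(0,1)$. Except with probability exponentially small in $k$, each state $j$ is visited $k_j$ times in a window of length $k$, where $|k_j-\pi_jk|\le\varepsilon\pi_jk$. Given such a path, object $r$ appears in the window with probability $1-\prod_j(1-q_r^{(j)})^{k_j}$. This is at least $1-e^{-(1-\varepsilon)kq_r}$. It is at most $1-e^{-(1+2\varepsilon)kq_r}$ for all $r$ outside a finite set that does not depend on $k$. Comparison with an integral gives
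\[
\sum_r(1-e^{-kq_r})\sim\Gamma(1-1/\alpha)(Ak)^{1/\alpha}.
\]
When balls are thrown independently into bins, possibly with different laws, the indicators of the occupied bins are negatively associated, and their sum obeys the Chernoff bounds \cite{DR}. So, given the path, $D(k)$ lies within a factor $1\pm\varepsilon$ of its mean, except with probability $\exp(-\Omega(k^{1/\alpha}))$. As $\varepsilon$ is arbitrary, (\ref{eq:W}) holds with $B=\Gamma(1-1/\alpha)A^{1/\alpha}$. The identity $\Gamma(1-x)\Gamma(1+x)=\pi x/\sin(\pi x)$ now turns (i) into (\ref{eq:gallo}). \qed

\section{Proof of Lemma \ref{lem:hell}}\label{app:hell}

Let $\mathcal H(t)=\sum_i\big(\sqrt{h_i(t)}-\sqrt{g_i(t)}\big)^2$, where the sum includes $*$. Then $\mathcal H(0)=0$ and $\mathcal H(n)\ge0$.

Consider step $t$. Let $u$ and $v$ be the vectors of square roots of $h(t-1)$ and $g(t-1)$, with the coordinate $r_t$ deleted if $t\in I\cup J$. Let $a$ and $b$ be the square roots of the two factors, so that $a,b\le1$ and $|a-b|\le1/C$. In the Euclidean norm,
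\[
\|au-bv\|^2=ab\,\|u-v\|^2+(a-b)\big(a\|u\|^2-b\|v\|^2\big).
\]
The object coordinates lie in $[0,1]$, and $C\ge2$. Therefore
\[
\big|a\|u\|^2-b\|v\|^2\big|\le\frac{C+2}{C}+\big|\|u\|^2-\|v\|^2\big|
\le\big|\,\|g(t-1)\|_1-C-2\,\big|+3=:e_t .
\]
The deleted coordinate contributes $0$ to $\mathcal H(t)$ if $t\in I\cap J$, and at most $1$ if $t\in I\triangle J$. Thus
\[
\mathcal H(t)\le\mathcal H(t-1)-\one_{t\in I\cap J}\Big(\sqrt{h_{r_t}(t-1)}-\sqrt{g_{r_t}(t-1)}\Big)^2+\one_{t\in I\triangle J}+\frac{e_t}{C}.
\]
Sum over $t$, and use $|x-y|\le2|\sqrt x-\sqrt y|$ for $x,y\in[0,1]$. \qed

\end{document}
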